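# Degeneracy as a resource: how small a risk the scenario approach can certify

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scenario approach certifies the risk of a data-driven decision from its complexity, and the certificate is known to remain valid without non-degeneracy. We ask how close the certificate can be brought to the smallest achievable risk by choosing the (possibly randomized) decision scheme. The gap is measured in expectation and in the worst case over distributions. Consider any problem with countably many decisions and finite VC dimension in which some finite set of scenarios can be satisfied one by one but not together. With $N$ scenarios, the best gap for non-degenerate schemes has exact order $N^{-1/3}$, whereas a test set achieves $N^{-1/2}$. On every such problem, deliberately degenerate consistent schemes improve on $N^{-1/3}$ by a power of $N$. They reach the optimal order $N^{-1/2}$, up to a logarithmic factor, when there are finitely many types of scenarios. A preferent compression scheme, which carries the same certificate, does so on every such problem. The constructions are not claimed to be computationally efficient.

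*Keywords:* Scenario Approach, Data-Driven Decision Making, Degeneracy, Sample Compression, Minimax Rates.

## 1. INTRODUCTION AND PROBLEM STATEMENT

The scenario approach, Calafiore and Campi (2005), uses a single sample of "scenarios" both to make a decision and to certify it. In its wait-and-judge form, Campi and Garatti (2018); Garatti and Campi (2022), the certificate is computed from the complexity, which is the number of scenarios needed to reproduce the decision. This theory initially required non-degeneracy. Garatti and Campi (2021) removed the requirement for all consistent decision maps. Campi and Garatti (2023) then extended the same certificate to preferent, or stable, compression schemes; see also Bousquet et al. (2020); Hanneke and Kontorovich (2021). More recently, Garatti and Campi (2026) obtained margins of order $N^{-1/2}$ between normalized complexity and risk, and Calafiore (2026) found the exact worst-case confidence for ordered rules.

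These results compare the certificate with the risk of the decision that the scheme returns. A designer also wants the certificate to be close to the *best* risk available. Campi and Garatti (2011) compare scenario solutions with the chance-constrained optimum, but their certificate relies on convexity and dimension rather than on complexity. This paper asks how close a complexity-based certificate can get. It turns out that non-degeneracy costs a power of the sample size, and that degenerate schemes can recover it.

Let $\mathcal Z$ be a countable set of decisions with a fixed enumeration. Let $\delta_1,\dots,\delta_N$ be i.i.d. scenarios from an unknown distribution $\mathbb P$ on a standard Borel space $\Delta$. Each $\delta$ has a set $\mathcal Z_\delta$ of suitable decisions, and $\delta$ *violates* $z$ if $z\notin\mathcal Z_\delta$. All sets and maps are assumed measurable. The risk and the best achievable risk are
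$$V(z)=\mathbb P\{\delta: z\notin \mathcal Z_\delta\},\qquad V^*=\inf_{z\in\mathcal Z}V(z).$$
Let $\Pi(n)$ be the largest number of violation patterns that the decisions produce on $n$ scenarios. If the sets $\{\delta:z\notin\mathcal Z_\delta\}$ have VC dimension $d$, then $\Pi(n)\le(n+1)^d$ by Sauer's lemma.

We treat samples as finite multisets, so that a decision map $M$ is automatically permutation invariant. The framework of Garatti and Campi (2021) then reads as follows.

*Assumption 1.* (**consistency**). For all samples $T\subseteq S$, we have $M(S)=M(T)$ if and only if $M(T)$ is suitable for every scenario in $S\setminus T$. □

*Definition 1.* (**support set and complexity**). A sample is *irreducible* if deleting any one of its elements changes the decision. A *support set* of $S$ is an irreducible $T\subseteq S$ with $M(T)=M(S)$. The *complexity* is the size of a smallest support set. □

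*Assumption 2.* (**non-degeneracy**). At every sample size, the support set is almost surely unique. □

We give the designer as much freedom as the certificate allows. Each scenario receives an independent uniform label $\eta\in[0,1]$, which can be used to order, split or randomize the data. From now on, samples consist of labelled scenarios. A scheme may also depend on $N$ and on an independent random seed.

*Definition 2.* (**schemes**). A *consistent scheme* is a map $M$ from samples to internal decisions $x$ that satisfies Assumption 1 for a notion of suitability of its own. It returns a decision $z(x)\in\mathcal Z$, and suitability of $x$ for $(\delta,\eta)$ must imply $z(x)\in\mathcal Z_\delta$.

A *compression scheme* selects $c(S)\subseteq S$ and is *preferent*: $c(T)=c(S)$ whenever $c(S)\subseteq T\subseteq S$. It returns a decision that is determined by $c(S)$ and is suitable for every scenario in $S\setminus c(S)$. Its complexity is $|c(S)|$. □

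A consistent scheme becomes a compression scheme of the same complexity if one selects a smallest support set and breaks ties by a fixed order. This is essentially the first step of the proof in Garatti and Campi (2021).

Write $z_N^*$ and $s_N^*$ for the returned decision and the complexity. Given $\beta\in(0,1)$, set $\epsilon(N)=1$ and, for $k<N$, let $\epsilon(k)$ be the root in $(0,1)$ of
$$\binom Nk(1-v)^{N-k}=\frac\beta N\sum_{m=k}^{N-1}\binom mk(1-v)^{m-k}.$$
For every $\mathbb P$, the bound $V(z_N^*)\le\epsilon(s_N^*)$ holds with probability at least $1-\beta$. For consistent schemes this is Theorem 1 of Garatti and Campi (2021). For compression schemes, Campi and Garatti (2023, Section 2) prove the same bound for the probability that adding a new scenario to $c(S)$ changes the compression, and a violating scenario always changes it. They also show that
$$\frac kN\le\epsilon(k)\le\frac kN+C\sqrt{\frac{\ln(eN/\beta)}N},\tag{1}$$
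where $C$ denotes an absolute constant. Up to the last term in (1), the expected gap between the certificate and $V^*$ is therefore the following quantity.

*Definition 3.* (**excess**). The excess of a scheme is $\mathcal E_N(\mathbb P)=\mathbb E[s_N^*]/N-V^*$. □

As a benchmark, minimizing the empirical risk on half of the sample and testing on the other half leaves a gap $O(\sqrt{d/N})$ for fixed $\beta$. Our lower bounds apply whenever the designer has to choose which scenarios to give up.

*Definition 4.* (**conflicts**). The problem has $q$ *independent conflicts of order* $h\ge2$ if there are disjoint non-empty sets $\Delta_{j,a}\subseteq\Delta$, for $j\le q$ and $a\le h$, called clusters, such that:

(C1) for every $z$ and $j$, there is an $a$ such that every scenario in $\Delta_{j,a}$ violates $z$;

(C2) for every $\sigma\in\{1,2\}^q$, some $z$ is suitable for all scenarios in all the $\Delta_{j,a}$ with $a\neq\sigma_j$. □

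*Example 1.* (**design under a budget**). Let $\mathcal Z$ consist of the designs that meet a cost budget. Suppose that finitely many scenarios can be satisfied one by one but not together. A minimal such set is a conflict, with singletons as clusters. □

*Example 2.* (**classification and coverage models**). Binary classification with VC dimension $d$ has $d$ independent conflicts of order 2, given by the two outputs at each of $d$ shattered inputs. The same holds for layers $|y-\theta^{\top}\varphi(u)|\le w$ of prescribed half-width $w>0$, with $\theta\in\mathbb Q^d$. There one takes the points $(u_j,\pm2w)$, where the $\varphi(u_j)$ are linearly independent. □

*Theorem 1.* Suppose that the problem has $q$ independent conflicts of order $h$, and let $N\ge qh$. Fix any distributions $\nu_{j,a}$ on the clusters, and let $\mathcal P$ be the set of their mixtures with positive weights.

(a) Every compression scheme, and hence every consistent scheme, satisfies
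$$\sup_{\mathbb P\in\mathcal P}\mathcal E_N(\mathbb P)\ge\frac18\sqrt{\frac q{hN}}.$$

(b) Every consistent scheme that is non-degenerate under the distributions in $\mathcal P$ satisfies
$$\sup_{\mathbb P\in\mathcal P}\mathcal E_N(\mathbb P)\ge\frac1{200h^2}\Big(\frac qN\Big)^{1/3}.\qquad\square$$

The $\nu_{j,a}$ may have densities, so (b) is not an effect of concentrated masses. It also covers greedy selection procedures such as Pick-to-Learn, Paccagnan et al. (2023).¹

*Theorem 2.* Suppose that the VC dimension is at most $d$, where $d\ge1$. There are consistent schemes with the following guarantees, each valid for all $\mathbb P$.

(a) A non-degenerate scheme has $\mathcal E_N\le C(d/N)^{1/3}$.

(b) Without Assumption 2, a scheme has $\mathcal E_N\le C_d\,N^{-1/3-\kappa_d}$, where $C_d,\kappa_d>0$ depend only on $d$.

(c) Without Assumption 2, if $\Delta$ splits into $m$ *types* on each of which $\mathcal Z_\delta$ is constant, a scheme has $\mathcal E_N\le12\sqrt{m/N}$. □

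*Theorem 3.* For every problem there is a compression scheme such that, for all $\mathbb P$,
$$\mathcal E_N(\mathbb P)\le3\sqrt{\frac{4+\ln\Pi(N)}N}.\qquad\square$$

For any fixed problem with finite VC dimension and at least one conflict, the best worst-case excess thus behaves as follows.

| Class of schemes | Order in $N$ |
|---|---|
| Consistent and non-degenerate | exactly $N^{-1/3}$ |
| Consistent | at most $N^{-1/3-\kappa_d}$; exactly $N^{-1/2}$ with finitely many types |
| Compression | $N^{-1/2}$, up to a factor $\sqrt{\ln N}$ |

For unrestricted binary classification on $d$ inputs, the dependence on $d$ is also exact. Reaching a small excess $\gamma$ takes order $d/\gamma^3$ scenarios under Assumptions 1 and 2, and order $d/\gamma^2$ under Assumption 1 alone.

The reason for the gap is the following. A non-degenerate decision that retains $b$ scenarios from a cluster responds little to relative changes in the size of that cluster that are well below $b^{-1/2}$ (Lemma 1). A degenerate decision can respond to changes of order $1/b$. To achieve this we modify a device of Garatti and Campi (2021), who break ties by minimizing a sum of labels. We take that sum *modulo one*. Its minimum over the $b$-subsets of $n$ scenarios is then of order $1/\binom nb$, which determines $n$ to relative accuracy $1/b$. Yet only $b$ scenarios are needed to reproduce this minimum.

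Several ingredients have precedents. The contrast between $\sqrt b$ and $b$ parallels that between monotone functions computed by decision trees, O'Donnell and Servedio (2007), and by narrow DNF formulas, O'Donnell and Wimmer (2007). Selection by a minimum hash value is used by Broder (1997). The scheme of Theorem 3 recalls RANSAC, Fischler and Bolles (1981), and its analysis follows that of the exponential mechanism, McSherry and Talwar (2007). David et al. (2016) also pass to a feasible subsample to compress noisy data, but without the preference property.

Three limitations should be noted. The lower bounds are minimax statements, and the unfavourable distribution depends on $N$. The constructions may require exhaustive search. Finally, we do not determine whether consistent schemes reach the exponent $1/2$ on every problem of finite VC dimension.

¹ Suppose that, in a compression scheme, adding a batch of scenarios to $c(S)$ leaves the compression unchanged whenever each member of the batch does so alone. Take $x=c(S)$, and call $x$ suitable for a scenario if adding that scenario leaves the compression unchanged. This is a non-degenerate consistent scheme of the same complexity.

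## 2. PROOF OF THEOREM 1

Put $\mu=N/(qh)\ge1$. For a gap $g\in(0,\mu/2]$ chosen below, set $\lambda=\mu+g/h$. For $\sigma\in\{1,2\}^q$, let $\mathbb P_\sigma\in\mathcal P$ give weight $(\lambda-g)/N$ to each "light" cluster $\Delta_{j,\sigma_j}$ and weight $\lambda/N$ to every other cluster. The weights sum to one, and (C2) gives
$$NV^*\le q(\lambda-g).\tag{2}$$
We bound the average of $\mathcal E_N(\mathbb P_\sigma)$ over $\sigma$. The seed can therefore be fixed throughout.

*Proof of (a).* Let $z$ be the decision returned on the first $N-1$ scenarios. If the $N$-th scenario is not in $c(S)$, then by preference $z=z_N^*$, so that scenario does not violate $z$. By exchangeability,
$$\mathbb E[s_N^*]/N\ge\mathbb E[V(z)].$$

We now use the standard hypercube argument. Let $\hat\sigma_j$ be the first index $a$ provided by (C1) for $z$ and $j$. By (2),
$$V(z)-V^*\ge\frac gN\,|\{j:\hat\sigma_j\ne\sigma_j\}|.$$
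Take $g=\sqrt\mu/2$. If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the sample is at most
$$g\ln\frac{\lambda}{\lambda-g}\le\frac{2g^2}\lambda\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\hat\sigma_j\ne\sigma_j$ has probability at least $1/4$ on average over $\sigma$. The average excess is at least $qg/(4N)=\mu^{-1/2}/(8h)$, which is (a). □

*Proof of (b).* If $\mu<(150h)^3$, then
$$\frac{\mu^{-1/2}}{8h}\ge\frac{\mu^{-1/3}}{100h^{3/2}},$$
and (b) follows from (a). Assume from now on that $\mu\ge(150h)^3$, and take $g=\mu^{2/3}$.

Index the clusters by $\alpha=(j,a)$. For any vector of counts $\mathbf n=(n_\alpha)$, let $P_{\mathbf n}$ be the law of independent labelled scenarios of which $n_\alpha$ come from $\nu_\alpha$. This law is absolutely continuous with respect to that of an i.i.d. sample from $\mathbb P_\sigma$, so the support set is $P_{\mathbf n}$-almost surely unique.

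Let $\mathbf b=(b_\alpha)$ be the counts in the support set and let $x$ be the internal decision. Let $w_\alpha(x)$ be the probability that $x$ is unsuitable for a new labelled scenario from $\nu_\alpha$.

*Lemma 1.* Let $t\ge1$ be an integer, and let $\bar b\ge0$ satisfy $\bar b+t\le n_\alpha$. If $A$ is a set of pairs $(\mathbf b,x)$ on which $b_\alpha\le\bar b$, then
$$P_{\mathbf n-t\mathbf e_\alpha}(A)\ \ge\ \Big(1-\frac{\bar b\,t^2}{(n_\alpha-\bar b)^2}\Big)P_{\mathbf n}(A)^2,$$
where $\mathbf e_\alpha$ is the unit vector of cluster $\alpha$.

*Proof.* By Assumption 1, a subsample is a support set exactly when it is irreducible and its decision is suitable for all remaining scenarios. Almost surely, exactly one subsample has this property. Define
$$\mathfrak m(\{\mathbf b\}\times E)=P_{\mathbf b}\{\text{the sample is irreducible and }x\in E\}.$$
Summing over subsamples, as in Campi and Garatti (2018), shows that under $P_{\mathbf n}$ the pair $(\mathbf b,x)$ has density
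$$f_{\mathbf n}(\mathbf b,x)=\prod_{\alpha'}\binom{n_{\alpha'}}{b_{\alpha'}}\big(1-w_{\alpha'}(x)\big)^{n_{\alpha'}-b_{\alpha'}}\tag{3}$$
with respect to $\mathfrak m$. Here $0^0=1$, and the density is zero unless $\mathbf b\le\mathbf n$.

Write $f_\pm=f_{\mathbf n\pm t\mathbf e_\alpha}$. Let $K$ be the factor in parentheses in the statement, which we may assume positive. On $A$,
$$f_-f_+=f_{\mathbf n}^2\prod_{i=0}^{b_\alpha-1}\Big(1-\frac{t^2}{(n_\alpha-i)^2}\Big)\ge Kf_{\mathbf n}^2 .$$
Since $f_+$ is a probability density, the Cauchy–Schwarz inequality gives
$$\sqrt K\,P_{\mathbf n}(A)\le\int_A\sqrt{f_-f_+}\,\mathrm d\mathfrak m\le\sqrt{P_{\mathbf n-t\mathbf e_\alpha}(A)}.\qquad\square$$

Fix a conflict $j$ and drop $j$ from the cluster indices. Let $s_j=\sum_{a\le h}b_a$ be the number of support scenarios in this conflict. By (C1) and Definition 2, some $a$ has $w_a(x)=1$. Call the first such index $a(x)$. By (3), $b_{a(x)}=n_{a(x)}$ almost surely, so
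$$R:=s_j-\min_{a\le h}n_a\ge0.$$

Take $\sigma$ with $\sigma_j=1$, and let $\sigma'$ differ from it only in coordinate $j$. If $\mathbf n$ is the count vector under $\mathbb P_\sigma$, then the vector $\mathbf n'$ obtained by exchanging $n_1$ and $n_2$ has the law of the count vector under $\mathbb P_{\sigma'}$. Given the counts $\mathbf n$, the sample has law $P_{\mathbf n}$.

Call $\mathbf n$ *typical* if each of $n_1,\dots,n_h$ is within $g/4$ of its mean under $\mathbb P_\sigma$. By Chebyshev's inequality, this has probability at least $1-16h\lambda/g^2$. For a typical $\mathbf n$,
$$t:=n_2-n_1\le\tfrac32g,\qquad n_a-n_1\ge\tfrac12g\quad(a\ne1).$$
Set $\bar b=g/25$ and consider the disjoint events
$$A_1=\{a(x)=1,\ b_2\le\bar b\},\qquad A_2=\{a(x)=2,\ b_1\le\bar b\}.$$

Under $P_{\mathbf n}$, we have $R\ge g/25$ outside $A_1$. Indeed, either $a(x)\neq1$ and $s_j\ge n_1+g/2$, or $a(x)=1$ and $s_j>n_1+\bar b$. In the same way, $R\ge g/25$ outside $A_2$ under $P_{\mathbf n'}$.

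The two count vectors reduce to a common one, $\mathbf n^0=\mathbf n-t\mathbf e_2=\mathbf n'-t\mathbf e_1$. Since $g\le\mu/300$, we have $\bar b\le n_1$ and $n_2-\bar b\ge0.9\mu$. Using $g^3=\mu^2$,
$$\frac{\bar b\,t^2}{(n_2-\bar b)^2}\le\frac{(g/25)(3g/2)^2}{0.81\mu^2}=\frac19 .$$
Two applications of Lemma 1 give
$$\tfrac89\big(P_{\mathbf n}(A_1)^2+P_{\mathbf n'}(A_2)^2\big)\le P_{\mathbf n^0}(A_1)+P_{\mathbf n^0}(A_2)\le1.$$
The average of $P_{\mathbf n}(A_1)$ and $P_{\mathbf n'}(A_2)$ is therefore at most $3/4$. On average over $\sigma$, it follows that
$$\mathbb E[R]\ge\frac g{100}\Big(1-\frac{16h\lambda}{g^2}\Big).\tag{4}$$

It remains to compare $\min_an_a$ with $\lambda-g$. For $a\ne\sigma_j$, write $n_{\sigma_j}-n_a=\xi-g$, where $\xi$ has mean zero and variance at most $2\lambda$. Since $(\xi-g)_+\le\xi^2/(4g)$,
$$\mathbb E[\min_an_a]\ge\mathbb E[n_{\sigma_j}]-\sum_{a\ne\sigma_j}\mathbb E(n_{\sigma_j}-n_a)_+\ge\lambda-g-\frac{h\lambda}{2g}.\tag{5}$$
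Add (4) and (5), and use $\lambda/g^2\le1.1\mu^{-1/3}\le1.1/(150h)$. On average over $\sigma$,
$$\mathbb E[s_j]-(\lambda-g)\ge\frac g{100}\Big(1-\frac{66h\lambda}{g^2}\Big)\ge\frac g{200}.$$
Summing over $j$ and using (2), the average excess is at least $qg/(200N)=\mu^{-1/3}/(200h)$. This implies (b). □

## 3. PROOF OF THEOREM 2

The three schemes come from one construction. Let $n_z$ be the number of scenarios in $S$ that violate $z$, and note that
$$\mathbb E[\min_zn_z]\le NV^*.\tag{6}$$

Fix a set of labels, possibly empty, and call a scenario a *pilot* if its label lies in this set. Let $J_z(S)$ be real scores that depend on $z$ only through its violation pattern on $S$ and satisfy:

(S) adding a non-pilot scenario never decreases $J_z$, and leaves it unchanged if that scenario does not violate $z$.

Let $z$ be the first minimizer of $J_z(S)$. Let $U$ be the multiset of scenarios in $S$ that are pilots or violate $z$, and put $M(S)=(z,U)$. Declare $(z,U)$ suitable exactly for the non-pilot scenarios that do not violate $z$.

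*Lemma 2.* This is a consistent scheme. If $W\subseteq S$ contains the pilots and gives every decision the same score as $S$, then
$$s_N^*\le\min_zn_z+2\max_z|J_z(S)-n_z|+|W|.\tag{7}$$

*Proof.* Adding scenarios for which $(z,U)$ is suitable leaves $J_z$ and $U$ unchanged and lowers no other score. The decision therefore persists. If $(z,U)$ is unsuitable for some added scenario, then either $z$ changes or $U$ grows. This proves Assumption 1.

By (S), the sample $W\cup U$ has the same scores as $S$. It thus reproduces $(z,U)$ and contains a support set, so $s_N^*\le n_z+|W|$. Since $z$ minimizes the score, (7) follows. □

*Proof of (a).* We may assume $N\ge d$. Let the pilots be the scenarios with $\eta\le\rho:=(d/N)^{1/3}$, and let $J_z$ count the pilots that violate $z$. The multiset $U$ reproduces the decision and is contained in every subsample that does so. Labels are almost surely distinct, so $U$ is the unique support set. Since $z_N^*$ depends only on the pilots,
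$$\mathbb E[s_N^*]/N\le\rho+\mathbb E[V(z_N^*)].$$

Given that there are $n$ pilots, the classical VC bound (Devroye and Lugosi, 2001, Chapters 3–4) gives an expected risk of at most $V^*+C\sqrt{d/(n+1)}$. For $n$ binomial with parameters $N$ and $\rho$, we have $\mathbb E[1/(n+1)]\le1/(\rho N)$. Hence
$$\mathcal E_N\le\rho+C\sqrt{d/(\rho N)}=(1+C)(d/N)^{1/3}.\qquad\square$$

The proof of (c), and that of Theorem 3, use sums of labels modulo one. For a non-empty subsample $I$, let $H(I)\in(0,1]$ equal $\sum_{i\in I}\eta_i$ modulo one. Each $H(I)$ is uniform. These variables are pairwise independent, because for two distinct index sets some label enters one sum but not the other.

Consequently, for any family of $G$ non-empty index sets chosen independently of the labels, and any $u>0$,
$$\Pr\{\min_IH(I)\le u\}\le Gu,\qquad \Pr\{\min_IH(I)>u\}\le\frac1{Gu}.\tag{8}$$
The first inequality is a union bound. The second is Chebyshev's inequality for the number of $I$ with $H(I)\le u$.

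*Proof of (c).* We may assume $N\ge m$. Use no pilots and set $k=\lceil\sqrt{2N/m}\,\rceil\ge2$. Let $n_a$ be the number of scenarios of type $a$. If $n_a<k$, put $\hat n_a=0$. Otherwise, let $H_a$ be the minimum of $H$ over the $k$-subsets of type $a$, and put
$$\hat n_a=(k!/H_a)^{1/k}.$$
Let $J_z$ be the sum of $\hat n_a$ over the types that violate $z$. Condition (S) holds. For $W$ we take one minimizing subset from each type with $n_a\ge k$, so $|W|\le mk$.

Condition on the unlabelled scenarios. For $n_a\ge k$, write $\hat n_a=\tilde n_a\xi$, where
$$\tilde n_a=\Big(k!\binom{n_a}k\Big)^{1/k}\in[n_a-k,n_a],\qquad \xi=\Big(\binom{n_a}kH_a\Big)^{-1/k}.$$
By (8), $\Pr\{\xi>1+u\}\le(1+u)^{-k}$ for $u>0$, and $\Pr\{\xi<1-u\}\le(1-u)^k$ for $0<u<1$. Integrating,
$$\mathbb E|\xi-1|\le\frac1{k-1}+\frac1{k+1}\le\frac3k.$$
Thus $\mathbb E|\hat n_a-n_a|\le k+3n_a/k$, which also holds when $n_a<k$. Since $|J_z-n_z|\le\sum_a|\hat n_a-n_a|$ for every $z$, (6) and (7) give
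$$N\mathcal E_N\le3mk+6N/k\le12\sqrt{mN}.\qquad\square$$

*Proof of (b).* We use pilots to build approximate types, and then count selected $k$-subsets within them. Set
$$D=d\,2^{d+3},\qquad\theta=\frac1{3(D+3)},\qquad k=\lceil N^\theta\rceil,\qquad\rho=(kN)^{-1/3}.$$
It suffices to treat $N$ large in terms of $d$. We then have
$$k\le1/\rho,\qquad k^{D+1}/\rho\le\rho N,\qquad k^{D+3}/\rho\le N/k.\tag{9}$$
Write $A\lesssim B$ if $A\le C'(\ln N)^{C'}B$ for some $C'$ depending only on $d$.

*The scheme.* Split each label into three independent parts. The first makes the scenario a *coarse pilot* with probability $k^2/N$. The second makes it a *fine pilot* with probability $\rho$. Both kinds are pilots. The third part is a uniform *name* in $\{1,\dots,N^3\}$. The seed attaches an independent uniform number to every finite multiset of names, and hence a number to every subsample.

For each violation pattern on the coarse pilots, choose the first decision with that pattern as its representative. The violation sets of the representatives partition $\Delta$ into *cells*.

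For a cell $a$, let $n_a$ count the scenarios in $a$, and let $n_{z,a}$ count those among them that violate $z$. Let $\hat n_a$ and $\hat n_{z,a}$ be the corresponding counts among the fine pilots, divided by $\rho$. Call $a$ *large* if $\hat n_a\ge k^3/\rho$. Call it *full for* $z$ if it is large and $\hat n_{z,a}\ge(1-1/k)\hat n_a$.

Mark a single scenario if its number is at most $\rho$. Mark a $k$-subset lying in a large cell $a$ if its number is at most
$$\tau_a=\rho\,(k-1)!/\hat n_a^{\,k-1}\le1.$$
Among the scenarios in $a$ that violate $z$, let $Y_{z,a}$ count the marked singletons and let $X_{z,a}$ count the marked $k$-subsets. Define
$$J_z=\sum_{a\text{ not full}}\frac{Y_{z,a}}\rho+\sum_{a\text{ full}}\bigg[\Big(1-\frac1k\Big)\hat n_{z,a}+\Big(\frac{\hat n_a}{\hat n_{z,a}}\Big)^{k-1}\frac{X_{z,a}}\rho\bigg].\tag{10}$$
The cells, thresholds and coefficients depend on the sample only through the pilots, so (S) holds. For $W$ we take the pilots together with all the marked sets.

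*A good event.* Fix the unlabelled scenarios. With probability $1-O(1/N)$, the names are distinct and the following three properties hold.

(E1) There are at most $k^D$ cells. Indeed, by Chernoff's bound there are at most $2k^2$ coarse pilots, and hence at most $(2k^2+1)^d$ representatives. The dual VC dimension is less than $2^{d+1}$ (Assouad, 1983). Sauer's lemma then bounds the number of cells by $((2k^2+1)^d+1)^{2^{d+1}}\le k^D$.

(E2) For every $z$,
$$\sum_a\min\{n_{z,a},\,n_a-n_{z,a}\}\lesssim N/k^2.$$
To see this, note that a set of $r$ scenarios contains no coarse pilot with probability at most $e^{-rk^2/N}$. A union bound over the at most $(N+1)^{2d}$ pairs of patterns shows that every $z$ disagrees with its representative on $\lesssim N/k^2$ scenarios. The violation indicator of the representative is constant on each cell, which gives the claim.

(E3) Each pair $(n,\hat n)=(n_a,\hat n_a)$ or $(n_{z,a},\hat n_{z,a})$ satisfies
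$$|\hat n-n|\lesssim\sqrt{\hat n/\rho}+1/\rho.$$
Indeed, given the coarse pilots, Bernstein's inequality and a union bound yield $|\hat n-n|\le\sqrt{Ln/\rho}+L/\rho$ with $L=O(d\ln N)$. This implies $n\le2\hat n+3L/\rho$, and (E3) follows.

Condition on labels in this event. The marks are then independent. By (E3), in a large cell both estimation errors are $\lesssim k^{-3/2}\hat n_a$. This is $o(\hat n_a/k)$, because $k$ is a power of $N$.

*The mean of the scores.* The term of a non-full cell in (10) has mean $n_{z,a}$. For a full cell, abbreviate $n=n_{z,a}$ and $\hat n=\hat n_{z,a}$, and put
$$\tilde n=\Big(k!\binom nk\Big)^{1/k}\in[n-k,n],\qquad u=\tilde n/\hat n-1.$$
By (E3) and (9), $\hat nu^2\lesssim1/\rho$ and $|u|\le1/k$. Since $\mathbb E X_{z,a}=\tau_a\binom nk$, the term in brackets in (10) has mean
$$\hat n+\frac{\hat n}k\big((1+u)^k-1\big).$$
For $|u|\le1/k$ we have $0\le(1+u)^k-1-ku\le k^2u^2$. This mean therefore differs from $n$ by at most $k+k\hat nu^2\lesssim k/\rho$. Summing over cells and using (E1) and (9),
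$$|\mathbb EJ_z-n_z|\lesssim\rho N.\tag{11}$$

*The fluctuations of the scores.* By (E1) and (E3), the cells that are not large contain $\lesssim k^{D+3}/\rho\le N/k$ scenarios in total. In a large cell that is not full for $z$, we have $n_a-n_{z,a}\ge n_a/(2k)$, and so
$$n_{z,a}\le2k\min\{n_{z,a},\,n_a-n_{z,a}\}.$$
With (E2), this gives $\sum_{a\text{ not full}}\mathbb EY_{z,a}\lesssim\rho N/k$.

The expected total number of marked $k$-subsets is at most
$$\sum_{a\text{ large}}\frac{\rho n_a}k\Big(\frac{n_a}{\hat n_a}\Big)^{k-1}\le\frac{e\rho N}k.\tag{12}$$
Every marked set enters (10) with weight at most $e/\rho$. Apply Bernstein's inequality and a union bound over the at most $(N+1)^d$ patterns. With probability $1-O(1/N)$,
$$\max_z|J_z-\mathbb EJ_z|\lesssim\sqrt{\frac N{k\rho}}+\frac1\rho\le2\rho N.\tag{13}$$

*Conclusion.* The pilots and the marked singletons contribute $O(\rho N)$ to $\mathbb E|W|$. By (12), so do the marked $k$-subsets on the good event. On the exceptional events we use $s_N^*\le N$, which contributes $O(1)$ to the expectation. Combining (6), (7), (11) and (13),
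$$\mathcal E_N\lesssim\rho\le N^{-1/3-\theta/3}.$$
Hence (b) holds with $\kappa_d=\theta/4$. □

## 4. PROOF OF THEOREM 3

Write $\Pi=\Pi(N)$ and set $k=\lceil\sqrt{N(4+\ln\Pi)}\,\rceil$. Call a subsample *feasible* if some decision is suitable for all of its scenarios.

Let $B(S)$ be the feasible $k$-subset of $S$ that minimizes $H$, with ties broken by a fixed order on multisets. If there is no feasible $k$-subset, put $B(S)=\emptyset$. The scheme returns the first decision that is suitable for all of $B(S)$. The compression $c(S)$ consists of $B(S)$ and all the scenarios in $S$ that violate this decision.

Suppose that $c(S)\subseteq T\subseteq S$. Then $B(S)$ is available in $T$ and has no new competitors, so $B(T)=B(S)$. The decision and its violating scenarios are unchanged, and therefore $c(T)=c(S)$. Taking $T=c(S)$ shows that $c(S)$ determines the decision. This is thus a compression scheme.

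Condition on the unlabelled scenarios. Let $a^*=N-\min_zn_z$ be the largest number of them that one decision satisfies, and let $R=n_{z_N^*}-\min_zn_z$. If $a^*<k$, then $s_N^*\le N\le\min_zn_z+k$. Otherwise,
$$s_N^*=\min_zn_z+k+R,\tag{14}$$
and we bound $R$ as follows.

Fix an integer $r\in[0,a^*]$. Call a $k$-subset *poor* if it is satisfied by a decision that satisfies at most $a^*-r$ scenarios of $S$. There are at most $F=\Pi\binom{a^*-r}k$ poor subsets, and at least $G=\binom{a^*}k$ feasible ones.

If $R\ge r$, then $B(S)$ is poor. For any $u>0$, this forces either some poor subset to have $H\le u$, or all feasible subsets to have $H>u$. By (8), the probability of this is at most $Fu+1/(Gu)$. Taking the infimum over $u$,
$$\Pr\{R\ge r\}\le2\sqrt{F/G}\le2\sqrt\Pi\,\Big(1-\frac r{a^*}\Big)^{k/2}\le2\sqrt\Pi\,e^{-kr/(2N)}.$$
Since $R$ is an integer in $[0,a^*]$, the last bound holds for every real $r\ge0$. Integrating the smaller of this bound and $1$ gives
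$$\mathbb E[R]\le\frac{2N}k\big(1+\ln(2\sqrt\Pi)\big)\le\frac Nk(4+\ln\Pi).$$

In both cases, the conditional mean of $s_N^*$ is at most $\min_zn_z+k+N(4+\ln\Pi)/k$. Taking expectations and using (6),
$$\mathcal E_N\le\frac kN+\frac{4+\ln\Pi}k\le2\sqrt{\frac{4+\ln\Pi}N}+\frac1N\le3\sqrt{\frac{4+\ln\Pi}N}.\qquad\square$$
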